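# Tuning the Number of Exemplars: Weak Noise Removes Macroscopic Jumps in Dimension Two but Not in Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Affinity Propagation* (AP) sets the number of clusters only through a penalty $s$ charged for each exemplar, and the optimal number of exemplars can jump as $s$ varies. This paper studies these jumps for exact minimizers of the AP energy with squared Euclidean distances. Firstly, for $N$ independent samples from a planar density with bounded support, every target $K_N\le N$ with $K_N\to\infty$ is met by a deterministic penalty, up to a factor tending to 1 in probability. The same holds in every dimension if the density also has no plateau. Secondly, for an *arbitrary* planar dataset, independent uniform noise of relative size $\eta$ on the penalties reduces all jumps in a given range $s_0\le s\le2s_0$ to $\mathcal O\big(N/(\eta^2\log\log N)^{1/3}\big)$, with high probability. Thirdly, this fails in dimension three. On explicit datasets, and at every sufficiently small noise level, $\Omega(N)$ consecutive values are skipped with high probability.

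## Categories and Subject Descriptors

I.5.3 [Pattern Recognition]: Clustering; G.3 [Probability and Statistics]

## General Terms

Algorithms, Theory

## Keywords

Affinity Propagation, Number of Clusters, Lagrangian Relaxation, Phase Transitions

## 1. INTRODUCTION

Exemplar-based clustering summarizes a dataset by some of its own items. Affinity Propagation [8] selects them by trading the distortion against a penalty $s$ per exemplar. The user, however, usually has a number $K$ of exemplars in mind. In their work on hierarchical and streaming AP, Zhang et al. [20] name the poor control of this number through the penalty as their main open issue.

The customary workaround is a bisection on $s$. It can fail even with an exact solver. Take the center of an equilateral triangle of circumradius 1, and two copies of each vertex. The best distortions with one, two and three exemplars are 6, 4 and 1. Since $4>(6+1)/2$, no penalty yields two exemplars. A small jump of this kind is harmless on a large dataset. The question is whether local changes can trigger one another, so that a constant fraction of all values of $K$ is skipped at once.

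Three contributions are presented. Firstly, such jumps are ruled out for samples from any planar density, and from any density without a plateau in higher dimension. If the support is bounded, the penalty controls every diverging number of exemplars up to a vanishing relative error (Theorem 3.1). Secondly, on every planar dataset, weak independent noise on the penalties makes all jumps $o(N)$, with high probability, over a given dyadic range of $s$ (Theorem 4.1). No distributional assumption on the items is needed. Thirdly, in dimension three there are datasets whose jumps remain of order $N$ under weak noise (Theorem 4.4). Two is thus the largest dimension in which weak noise always suffices.

Dimension two is also special in the distortion analysis of [20], where a fluctuation $n^{-1/2}$ competes with a spacing $n^{-1/d}$. The same exponents meet here for another reason. The energy of a region with $n$ items fluctuates by $n^{1/2}$, while rearranging it independently of its surroundings costs $n^{1-1/d}$. This is the Imry–Ma comparison [13]. The proofs adapt its rigorous forms for disordered magnets, due to Aizenman and Wehr [1] and to Ding and Zhuang [6]. All results concern exact minimizers of the energy, and nothing is claimed about the convergence of message passing.

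Section 2 introduces the energy and two tools. Section 3 treats sampled datasets. Section 4 treats arbitrary datasets and discusses related work. Section 5 lists the remaining questions.

## 2. THE PENALTY PATH OF AP

This section defines the jumps and establishes the estimates shared by the positive results. The letter $C$ denotes a constant that may change from line to line.

### 2.1 Energy and Jumps

Let $\mathcal E$ be a multiset of $N$ items in $\mathbb R^d$, item $x$ having penalty $s_x\ge0$. The optimal energy is

$$F=\min_{\emptyset\ne S\subseteq\mathcal E}\ \sum_{x\in\mathcal E}\operatorname{dist}(x,S)^2+\sum_{c\in S}s_c ,$$

with $F=0$ for an empty dataset. The first sum is the *distortion* $D(S)$. In standard AP, $s_x=s$ for all $x$. In Section 4, $s_x$ is $s$ plus an offset that does not depend on $s$.

In both cases $F(s)$ is a minimum of affine functions, hence concave. Its left and right slopes $K^+(s)\ge K^-(s)$ are the largest and smallest sizes of an optimal solution. Their difference is the *jump* at $s$. A value $K$ is *skipped* if it is not the size of an optimal solution for any $s$.

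A standard fact will be used: if concave functions converge pointwise in probability to a deterministic limit, their one-sided slopes converge wherever the limit is differentiable.

### 2.2 Local Estimates

If all penalties are at most $\bar s$, an optimal solution has the following property.

**(P)** Every item is served within distance $\sqrt{\bar s}$. A set of items of diameter at most $\ell/2$, all served at distance at least $\ell$, has at most $4\bar s/(3\ell^2)$ members.

Indeed, making one member of such a set an exemplar saves at least $3\ell^2/4$ per member. The first statement is proved likewise. By covering, a ball of radius $\mathcal O(\ell)$ contains $\mathcal O(\bar s/\ell^2)$ items served at distance at least $\ell$.

**PROPOSITION 2.1.** *Let all penalties equal $s$. Inserting or deleting one item changes $F$ by at most $C_d\,s$. If space is partitioned into regions, $F$ differs from the sum of their separate optimal energies by at most $2C_d\,s$ times the number of items within $\sqrt s$ of a region boundary.*

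PROOF. An inserted item can be made an exemplar, so insertion raises $F$ by at most $s$. Deletion can raise the energy only if the deleted item $x$ is an exemplar serving other items. Replace it by the nearest of these, at distance $\ell$. If $\ell=0$ this costs nothing. Otherwise, by (P), $x$ serves $\mathcal O(s4^{-i}\ell^{-2})$ items at distance in $[2^i\ell,2^{i+1}\ell)$. Each pays at most $6\cdot2^i\ell^2$ more, and the sum over $i\ge0$ is $\mathcal O(s)$.

For the second statement, delete the items near the boundaries. The remaining parts are more than $\sqrt s$ apart, so by (P) their energies add up. $\square$

### 2.3 A Multi-Scale Inequality

Below, the randomness inside a block $B$ is tilted upward or downward, with likelihood ratios $L_B^+$ and $L_B^-$. Setting

$$\psi_B=2-L_B^+-L_B^- ,$$

the quantity $\mathbb E[F\psi_B]$ is a second difference of the mean energy. The next proposition says that these second differences cannot be large at all scales. The size $|B|$ is either an area or a number of items.

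**PROPOSITION 2.2.** *Let $\lambda>0$ and $n_j=4^jn_0$. For $j=1,\dots,m$, let $\mathcal B_j$ be a family of disjoint blocks of size at most $n_j$, in a ground set of size $N$. Assume that the $\psi_B$ are centered and that, for $B\in\mathcal B_j$ and $B'\in\mathcal B_{j'}$,*

$$\mathbb E[\psi_B\psi_{B'}]\le4\left(\cosh\frac{\lambda^2|B\cap B'|}{\sqrt{n_jn_{j'}}}-1\right).\tag{1}$$

*Then for every square-integrable $F$ there is a level $j$ such that*

$$\sqrt{n_j}\sum_{B\in\mathcal B_j}\mathbb E[F\psi_B]\le\sqrt{12\,e^{\lambda^2}N\operatorname{Var}(F)/m}.$$

PROOF. Let $\Psi=\sum_j\sqrt{n_j}\sum_{B\in\mathcal B_j}\psi_B$. For $0\le u\le1$ one has $\cosh(\lambda^2u)-1\le u^2e^{\lambda^2}$. For two given levels, $\sum_{B,B'}|B\cap B'|^2\le N\min(n_j,n_{j'})$. Hence

$$\mathbb E\Psi^2\le4e^{\lambda^2}N\sum_{j,j'}2^{-|j-j'|}\le12\,e^{\lambda^2}Nm .$$

Since $\Psi$ is centered, $\mathbb E[F\Psi]\le\sqrt{\operatorname{Var}(F)\,\mathbb E\Psi^2}$. Averaging over the $m$ levels concludes. $\square$

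## 3. CONTROLLING AP ON SAMPLED DATA

This section considers standard AP on $N$ independent samples from a fixed density $f$ on $\mathbb R^d$. The density has *no plateau* if $\{f=c\}$ has Lebesgue measure zero for every $c>0$.

**THEOREM 3.1.** *Assume that $d=2$, or that $f$ has no plateau.*

*(i) There is a continuous, strictly decreasing bijection $\kappa_f:(0,\infty)\to(0,1)$ such that, in probability,*

$$\sup_{\sigma>0}\left|\frac{K^\pm(\sigma N^{-2/d})}{N}-\kappa_f(\sigma)\right|\longrightarrow0 .$$

*In particular, the largest jump is $o(N)$.*

*(ii) Assume moreover that $f$ has bounded support. For every sequence $K_N\to\infty$ with $K_N\le N$, there are deterministic penalties $s_N$ such that $K^\pm(s_N)/K_N\to1$ in probability.*

### 3.1 The Thermodynamic Limit

Let $\varphi_\rho(L)$ be the mean optimal energy, at penalty $s$, of a Poisson process of intensity $\rho$ in a cube of side $L$. Cut a much larger cube into cubes of side $L$ and a negligible remainder. Proposition 2.1 then shows that the limit $p(\rho,s)=\lim_L\varphi_\rho(L)/L^d$ exists, with

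$$|\varphi_\rho(L)-p(\rho,s)L^d|\le C\rho s^{3/2}L^{d-1}.\tag{2}$$

It also shows that $p$ is $C_ds$-Lipschitz in $\rho$. Let $g=p(1,\cdot)$, a concave function with slopes in $[0,1]$ and $g(0)=0$. Rescaling space gives

$$p(\rho,s)=\rho^{1-2/d}g(s\rho^{2/d}).\tag{3}$$

Three further properties of $g$ hold in every dimension.

* An item with no other item within $\sqrt s$ is an exemplar. Hence $g(s)/s\to1$ as $s\to0$.
* Choosing one exemplar per occupied cube of side $\ell$ gives $g(s)\le s\ell^{-d}+d\ell^2$. Hence $g(s)/s\to0$ as $s\to\infty$.
* The function $g$ is not affine on any interval $[s_1,s_2]$. There, by (P), $F$ is a sum of concave functions, one per component of the graph joining items within $\sqrt{s_2}$. A component made of two items at squared distance $a$ contributes $\min(2s,s+a)$. Such components with $a$ in the middle third of $[s_1,s_2]$ have positive density.

The slopes of $g$ thus decrease strictly from 1 to 0.

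### 3.2 Absence of Kinks in the Plane

**PROPOSITION 3.2.** *For $d=2$, the function $g$ is differentiable on $(0,\infty)$.*

PROOF. Fix $s$ and let $\alpha=g'(s-)-g'(s+)$. Constants may depend on $s$ only. By (3), $p(\rho,s)=g(s\rho)$, so a change of intensity acts exactly as a change of penalty.

Let $\lambda\ge1$, $n_j=4^j\lambda^2$ and $\theta_j=\lambda/\sqrt{n_j}=2^{-j}$. Let $F$ be the energy of a unit-intensity Poisson process $\Pi$ in a square of area $N=n_m$. Let $\mathcal B_j$ be the tiling of this square by squares of area $n_j$. The Poincaré inequality for Poisson processes [16, Theorem 18.7] bounds $\operatorname{Var}F$ by the integral of the mean squared effect of one insertion. Hence $\operatorname{Var}F\le CN$.

Changing the intensity in $B\in\mathcal B_j$ to $1\pm\theta_j$ has likelihood ratio

$$L_B^\pm=(1\pm\theta_j)^{\Pi(B)}e^{\mp\theta_jn_j}.$$

For signs $a,a'$, one has $\mathbb E[L_B^aL_{B'}^{a'}]=\exp(aa'\theta_j\theta_{j'}|B\cap B'|)$. Thus (1) holds with equality.

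Under each of the three intensities, Proposition 2.1 splits $F$ into the energies inside and outside $B$, with mean error $\mathcal O(\sqrt{n_j})$. The outside energy cancels in the second difference. By (2) and concavity,

$$\mathbb E[F\psi_B]\ge n_j\big[2g(s)-g(s+s\theta_j)-g(s-s\theta_j)\big]-C\sqrt{n_j}\ge(\alpha s\lambda-C)\sqrt{n_j}.$$

Level $j$ has $N/n_j$ blocks, so Proposition 2.2 gives $\alpha s\lambda-C\le Ce^{\lambda^2/2}/\sqrt m$. Letting $m\to\infty$ and then $\lambda\to\infty$ yields $\alpha=0$. $\square$

### 3.3 Proof of Theorem 3.1

Dilate the sample by $N^{1/d}$, so that the penalty becomes $\sigma$. We claim that, in $L^1$,

$$F/N\longrightarrow G(\sigma):=\int p(f(x),\sigma)\,dx .$$

Replacing $N$ by a Poisson number of samples changes $F$ by $\mathcal O(\sqrt N)$ in mean, by Proposition 2.1. The variance of $F$ is then $\mathcal O(N)$. If $f$ is a step function on finitely many cubes, the claim follows from Proposition 2.1 and (2).

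For general $f$, take a nonnegative step function $\tilde f$ close to $f$ in $L^1$. The two Poisson processes can be coupled so as to differ by $N\|f-\tilde f\|_1$ items on average. Both sides of the claim therefore change by at most $C_d\sigma\|f-\tilde f\|_1$, which proves it.

By (3) and dominated convergence,

$$G'(\sigma\pm)=\int f(x)\,g'\big((\sigma f(x)^{2/d})\pm\big)\,dx .$$

The two values agree if $d=2$, by Proposition 3.2. They also agree if $f$ has no plateau, since $g$ has at most countably many kinks. Hence $\kappa_f=G'$ is continuous, and by Section 3.1 it decreases strictly from 1 to 0. The slopes $K^\pm/N$ converge to it pointwise. They are monotone with values in $[0,1]$, so the convergence is uniform. This proves (i).

Statement (ii) says that $\inf_s\mathbb E\min\{1,\max_\pm|K^\pm(s)/K_N-1|\}$ tends to 0. It suffices to check this along subsequences on which $K_N/N$ converges. A positive limit is covered by (i). The limit 0 follows from classical quantization theory, as shown in Appendix B. $\square$

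## 4. CONTROLLING AP ON ARBITRARY DATA

The dataset is now deterministic, and the randomness is moved to the penalties. Given a scale $s_0>0$ and a noise level $\eta\le1$, let

$$s_x=s+\eta s_0\,\xi_x ,\tag{4}$$

where the $\xi_x$ are independent, uniform on $[0,1]$, and drawn once for all $s$. If $S$ is optimal for (4), its distortion exceeds the best distortion with $|S|$ exemplars by at most $\eta s_0|S|$.

### 4.1 Planar Datasets

**THEOREM 4.1.** *There is a universal constant $C$ with the following property. Take any $N\ge16$ items in $\mathbb R^2$, any $s_0>0$ and any $\eta\in(0,1]$. With probability at least $1-1/N$, for all $s\le s'$ in $[s_0,2s_0]$ with $s'-s\le s_0N^{-1/3}$,*

$$K^+(s)-K^-(s')\le\frac{CN}{(\eta^2\log\log N)^{1/3}} .$$

Thus $\mathcal O(\log N)$ bisection steps with an exact solver reach any target between $K^-(2s_0)$ and $K^+(s_0)$ up to this error.

**COROLLARY 4.2.** *Take $N\ge16$ items in $\mathbb R^2$, a target $K\ge1$ at most the number of distinct items, and $\eta=(\log\log N)^{-1/5}$. There is a scale $s_0$ such that, with probability at least $1-1/N$, some $s\in[s_0,2s_0]$ has $|K^\pm(s)-K|\le C\eta N$.*

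PROOF. At some penalty, standard AP has optimal solutions $S^\pm$ with $|S^-|\le K\le|S^+|$. Rescale so that this penalty is $3/2$, and take $s_0=1$. If $S$ is optimal for (4) at $s=1$, then

$$D(S)+|S|\le D(S^+)+(1+\eta)|S^+|,\qquad D(S^+)+\tfrac32|S^+|\le D(S)+\tfrac32|S| .$$

Adding gives $|S|\ge(1-2\eta)K$. Comparing with $S^-$ at $s=2$ likewise gives $|S|\le(1+2\eta)K$. Theorem 4.1 bounds the jumps in between. $\square$

The proof of Theorem 4.1 needs blocks that interact weakly. They must be chosen before the noise is drawn, however uneven the data are.

**PROPOSITION 4.3.** *For every planar dataset and every $n\in[1,N]$, there are disjoint blocks $B$ of at most $n$ items, and numbers $b_B$ with $\sum_Bb_B\le CN/\sqrt n$, such that for all penalties in $[0,4]$,*

$$\Big|F-\sum_BF_B\Big|\le\frac{CN}{\sqrt n},\qquad|F-F_B-F'_B|\le b_B .\tag{5}$$

*Here $F_B$ depends only on the penalties in $B$ and is 1-Lipschitz in each of them, while $F_B'$ depends only on the other penalties.*

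PROOF. *A quadtree.* Tile the plane by closed squares of side 2, placed so that no item lies on a dyadic line. Split a square $Q$ of side $\ell$ into four whenever the concentric square $3Q$ contains at least $4/\ell^2$ items. A leaf is *active* if it results from a split. The following facts hold.

* At most $9N\ell^2/4$ squares of side $\ell$ are split, so there are at most $48N$ active leaves.
* Inactive leaves are at distance more than 2 from all items.
* An active leaf of side $\ell$ has an item within $6\ell$ of all its points, because its parent was split. This item is called its *guard*.
* A leaf touches at most 12 others. Indeed, if a leaf $Q$ of side $\ell$ touched a split square $Q'$ of side $\ell/2$, then $3Q'\subseteq3Q$ would force $Q$ to be split.

*Gluing.* For a union $U$ of leaves, let

$$F_U=\min_{S\subseteq\mathcal E\cap U}\ \sum_{x\in\mathcal E\cap U}\operatorname{dist}(x,S\cup\partial U)^2+\sum_{c\in S}s_c .$$

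Partition the leaves into regions $U_i$. Suppose that the points of $\bigcup_i\partial U_i$ within distance 2 of an item are covered by $b$ active leaves. We claim that

$$0\le F-\sum_iF_{U_i}\le Cb .\tag{6}$$

For the left inequality, restrict an optimal solution to each region. An item served from outside its region is at least as close to the boundary of that region.

For the right inequality, unite the regional optima and add the $b$ guards, at cost at most $4b$. Property (P) holds for the regional optima, since items that are $\ell$-far from the boundaries and $\ell/2$-close to one another lie in one region. An item served by a boundary point at distance $r$ thus has $r\le2$. That point lies in one of the $b$ leaves, say $Q$, of side $\ell$. Sending the item to the guard of $Q$ costs at most $12r\ell+36\ell^2$ more.

Fix $Q$. The items sent to its guard with $r<\ell$ lie in $3Q$, so there are fewer than $4/\ell^2$ of them. By (P), there are $\mathcal O(4^{-i}\ell^{-2})$ with $2^i\ell\le r<2^{i+1}\ell$. The extra cost for $Q$ is therefore $\mathcal O(1)$, which proves (6).

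*Separation.* Join two active leaves when they share a boundary segment. This graph is planar. By Lipton and Tarjan [17], a planar graph with $v$ vertices and total vertex weight 1 can be cut into components of weight at most $\epsilon$ by removing $\mathcal O(\sqrt{v/\epsilon})$ vertices. Weighting leaves by their items, one can remove a set $X$ of $\mathcal O(N/\sqrt n)$ leaves so that each component contains at most $n$ items. These components define the blocks.

Consider a point on the boundary of a block, within distance 2 of an item. The leaves containing it are active and connected in the graph, and they are not all in the block. One of them must belong to $X$.

Apply (6) to the partition made of the blocks, the single leaves of $X$, and the inactive region. A leaf $Q$ has $0\le F_Q\le4$, as seen by taking $S=\emptyset$. This gives the first bound in (5). Then apply (6) to a block $B$ and its complement. This gives the second bound, with $b_B$ proportional to the number of leaves of $X$ touching $B$. Each leaf is counted at most 12 times. $\square$

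PROOF OF THEOREM 4.1. Rescale so that $s_0=1$. Set

$$m=\lfloor\tfrac18\log_2N\rfloor,\qquad\lambda=\sqrt{\log m},\qquad\delta=(\eta\lambda)^{-2/3}.$$

The bound to be proved is $CN\delta$. One may assume that $N$ is large and $\delta\le1/2$, since the theorem is otherwise trivial. For $1\le j\le m$, let

$$n_j=\frac{2\lambda^24^j}{\delta},\qquad\theta_j=\frac{\delta}{2^{j+1}},\qquad t_j=\eta\theta_j .$$

Then $n_j\le N$, $t_j\ge N^{-1/4}$ and $t_j\sqrt{n_j}=1/(\sqrt2\,\delta)$. Let $\mathcal B_j$ be the blocks given by Proposition 4.3 for $n=n_j$.

*Tilting the noise.* Let $\chi=(\mathbf 1_{[1-\delta,1]}-\mathbf 1_{[0,\delta]})/\delta$, and for $B\in\mathcal B_j$ let

$$L_B^\pm=\prod_{x\in B}\big(1\pm\theta_j\chi(\xi_x)\big).$$

Since $\mathbb E\chi=0$ and $\mathbb E\chi^2=2/\delta$, one has $\mathbb E[\psi_B\psi_{B'}]=2[(1+u)^q+(1-u)^q-2]$, where $u=\lambda^2/\sqrt{n_jn_{j'}}$ and $q=|B\cap B'|$. Comparing power series gives (1).

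The tilt is nearly a translation. The density $1+\theta\chi$ has distribution function $y-\theta v(y)$, where $v(y)=\min\{y/\delta,1,(1-y)/\delta\}$. A variable $\xi'$ with this density is obtained by solving $\xi'-\theta v(\xi')=\xi$, and

$$\mathbb E|\xi'-\xi-\theta|=|\theta|\,\mathbb E[1-v(\xi')]=|\theta|\delta .$$

As $F_B$ is 1-Lipschitz in each penalty,

$$\big|\mathbb E[F_B(s)L_B^\pm]-\mathbb EF_B(s\pm t_j)\big|\le t_j\delta|B| .\tag{7}$$

*Mean curvature.* Fix $s\in[1,2]$ and let $\Gamma(s,t)=2F(s)-F(s+t)-F(s-t)$. All penalties involved lie in $[0,4]$. By independence $\mathbb E[F_B'\psi_B]=0$, and $\mathbb E|\psi_B|\le4$. Hence (5) and (7) give

$$\mathbb E\Gamma(s,t_j)\le\sum_{B\in\mathcal B_j}\mathbb E[F(s)\psi_B]+\frac{CN}{\sqrt{n_j}}+2t_j\delta N .$$

The Efron–Stein inequality gives $\operatorname{Var}F\le N$, and $e^{\lambda^2}=m$. By Proposition 2.2, the sum on the right is at most $CN/\sqrt{n_j}$ for some $j$. For this $j$, one gets $\mathbb E\Gamma(s,t_j)/t_j\le CN\delta$. By concavity $\Gamma(s,t)/t$ is nondecreasing in $t$. Therefore, for $t=N^{-1/4}$,

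$$\mathbb E\Gamma(s,t)\le CN\delta t .$$

*Uniformity in $s$.* Each $\xi_x$ affects $\Gamma(s,t)$ by at most 4. By McDiarmid's inequality, $\Gamma(s,t)$ exceeds its mean by $N^{2/3}$ with probability at most $\exp(-N^{1/3}/8)$. Since $N^{2/3}\le N\delta t$, with probability at least $1-1/N$ the bound $\Gamma(s,t)\le CN\delta t$ holds at all points of a grid of mesh at most $t/2$ in $[1,2]$.

By concavity, the slope of $F$ drops by at most $2\Gamma(s,t)/t$ across $[s-t/2,s+t/2]$. Every subinterval of $[1,2]$ of length at most $N^{-1/3}$ lies in one such window centered on the grid. $\square$

### 4.2 Three-Dimensional Datasets

**THEOREM 4.4.** *There are constants $c,\eta_0,s_0>0$ and datasets in $\mathbb R^3$ of arbitrarily large size $N$, each with a set $I$ of at least $cN$ consecutive integers, such that the following holds for the penalties (4). For all $\eta\in[0,\eta_0]$, the set $I$ lies strictly between $K^+(2s_0)$ and $K^-(s_0)$. With probability tending to 1, uniformly in $\eta$, every $K\in I$ is skipped.*

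The dataset is designed so that its energy is that of a random-field Ising model. Let $\Lambda=\{1,\dots,L\}^3$ and $n=L^3$. For $A\subseteq\Lambda$, let $\partial A$ be the set of edges of $\mathbb Z^3$ leaving $A$, and let

$$H_t(A)=|\partial A|-\sum_{x\in A}(h_x+t).$$

The following property (proof in Appendix A) holds.

**PROPOSITION 4.5.** *There are $\beta,\epsilon>0$ with the following property. Let the $h_x$ be independent and symmetric, with $|h_x|\le\epsilon$. With probability tending to 1 as $L\to\infty$, uniformly in their laws, there is no real $t$ for which $H_t$ has a minimizer with $\beta n/4<|A|<3\beta n/4$.*

PROOF OF THEOREM 4.4. *The dataset.* Let $e_1,e_2,e_3$ be the standard basis and let

$$w=(1,1,1),\qquad r=100,\qquad z_i=r(3e_i-w),\qquad R=2r+3+\sqrt{(2r+3)^2-27}.$$

Then $z_i\perp w$, $|z_i|^2=6r^2$ and $4r+5<R<4r+6$. Let $W$ be a large constant integer. For each $x\in\Lambda$, the dataset contains:

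* a *gadget*, made of one item at each of $Rx$ and $Rx\pm3w$, and $W$ *heavy* items at each of $Rx\pm2w$ and $Rx\pm4w$;
* six *probes*, at $Rx\pm z_i$ for $i=1,2,3$.

Thus $N=(4W+9)n$. Let $s_0=72W$, $s\in[s_0,2s_0]$, and $a=\eta s_0\le\min(1,18\epsilon)$.

*Each gadget has two states.* A gadget has diameter $8\sqrt3$ and is more than 200 away from all other items. In an optimal solution it contains an exemplar. Otherwise its heavy items pay at least $4W\cdot200^2$, far more than the cost of opening its center. Gadget items are therefore served within their own gadget, and each probe pays at most $6r^2+48$.

It follows that any exemplar serves boundedly many probes. For large $W$, no probe is then an exemplar. Also, replacing the exemplars of one gadget by another nonempty set changes the total cost of the probes by an amount bounded independently of $W$.

In units of $3W$, the heavy items of a gadget pay $40+4k^2$ with a single exemplar at $Rx+kw$. They pay 4 with the pair $Rx\pm3w$, and at least 6 with any other pair. Three or more exemplars cost at least $3s\ge s+144W$, against $s+120W+\mathcal O(1)$ for the center alone. So for large $W$, the exemplar set of each gadget is either $\{Rx\}$ or $\{Rx\pm3w\}$. Let $A$ be the set of sites in the second state. The number of exemplars is $n+|A|$.

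*The probes couple neighbors.* Consider the probe $Rx+z_i$. Its squared distance is $6r^2$ to $Rx$, and $6r^2+27$ to $Rx\pm3w$. By the choice of $R$, its squared distance to $R(x+e_i)-3w$ is

$$(R-2r-3)^2+2(r-3)^2=6r^2 .$$

Its squared distances to $R(x+e_i)$ and $R(x+e_i)+3w$ exceed $(2r+5)^2+2r^2>6r^2+27$. The exemplars of all other gadgets are more than $3r$ away. The probe thus pays $6r^2$, plus 27 exactly when $x\in A$ and $x+e_i\notin A$. By symmetry, $Rx-z_i$ plays the same role for $x-e_i$. Altogether the probes pay a constant plus $27|\partial A|$.

*The energy.* A gadget has distortion $120W+54$ in the first state and $12W+27$ in the second. Let $\xi_x^0,\xi_x^\pm$ be the noise variables of the items $Rx$ and $Rx\pm3w$. Up to a term independent of $A$, the energy equals $27H_t(A)$, with

$$h_x=-\frac a{27}\Big(\xi_x^++\xi_x^--\xi_x^0-\frac12\Big),\qquad t=\frac{108W+27-a/2-s}{27}.$$

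The $h_x$ are independent, symmetric and bounded by $a/18\le\epsilon$. Let $I$ be the set of integers strictly between $n+\beta n/4$ and $n+3\beta n/4$. By Proposition 4.5, with probability tending to 1, no $s\in[s_0,2s_0]$ yields a size in $I$. For large $W$, the optimum is $A=\Lambda$ at $s_0$ and $A=\emptyset$ at $2s_0$. By monotonicity, no other $s$ yields a size in $I$ either. $\square$

The construction also shows that Theorem 4.1 is false without noise. A single row of $n$ gadgets along $e_1$, with only the probes $\pm z_1$, lies in a plane. Every nonempty $A$ pays at least 54 through the probes, and the full row pays exactly 54. So for $\eta=0$ only the empty set and the full row are ever optimal, and $n-1$ consecutive values are skipped.

### 4.3 Discussion

Jumps of the penalty path are a known obstacle in the Lagrangian approach to $K$-median. Jain and Vazirani [15] combine the two solutions that flank a jump, at the price of a constant factor. Archer et al. [2] make the output of an approximation algorithm continuous in the penalty. K-AP [21] instead adds a cardinality constraint to the message passing. These works do not bound the jumps of the exact optimum.

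Limit theorems for the median cost of random points, with $K$ proportional to $N$, go back to Hochbaum and Steele [11]. Section 3.1 is of that classical type. The additional point in Theorem 3.1 is the differentiability of the limit. The scaling analysis of AP in [9] postulates a smooth convex distortion curve and explores it numerically.

The rounding of first-order transitions by disorder in the plane is due to Aizenman and Wehr [1]. Quantitative versions were obtained by Chatterjee [3] for the Ising model and by Dario, Harel and Peled [5] for general lattice systems. Proposition 2.2 is a likelihood-ratio variant of the orthogonality between scales used in [3]. Two steps are specific to the present setting. In Section 3 no random field is supplied, and the sampling noise takes its place through the scaling (3). In Section 4.1 there is no lattice and no translation invariance, and Proposition 4.3 supplies the blocks. That proposition draws on boundary functionals [18], on grid decompositions for facility location [14], and on the use of separators in clustering [4].

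Long-range order in the three-dimensional random-field ground state is due to Imbrie [12]. Appendix A uses the sign-flip argument of Ding and Zhuang [6], and extends it to exclude intermediate states in a finite box at all values of the uniform field.

## 5. DISCUSSION AND PERSPECTIVES

For exact minimizers, the limitation raised in [20] vanishes asymptotically on samples from any planar density with bounded support. On arbitrary planar data, weak independent noise on the penalties removes all jumps of order $N$ in a given dyadic range. From dimension three on, it does not.

Two limitations remain. Firstly, the bound of Theorem 4.1 decays very slowly and is additive in $N$. It is informative only when the average cluster size is bounded or grows very slowly, and the rate is not claimed to be optimal. Secondly, Theorem 4.4 uses a designed dataset. Whether uniform samples in a cube of dimension $d\ge3$ have a jump of order $N$ is left open. By Section 3, this can only happen if $g$ has a kink.

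## APPENDIX

### A. PROOF OF PROPOSITION 4.5

A finite set $V\subset\mathbb Z^3$ is *simple* if it and its complement are connected. Write $h(V)=\sum_{x\in V}h_x$, and define $\gamma(V)$ likewise for independent standard Gaussians $\gamma_x$. Besides the isoperimetric inequality $|\partial V|\ge6|V|^{2/3}$, two published results are used.

**(A1)** (Fisher, Fröhlich and Spencer [7]; see also [6].) There is a constant $C$ such that, with probability at least $3/4$, $|\gamma(V)|\le C|\partial V|$ for all simple $V$ containing a given site.

**(A2)** (Talagrand's comparison theorem; [19, Theorems 8.5.5 and 8.6.1].) Let $(\Delta_V)$ be indexed by a finite family of finite sets that includes $\emptyset$, with $\Delta_\emptyset=0$ and

$$\mathbb P(|\Delta_V-\Delta_{V'}|\ge u)\le2\exp\big(-u^2/(2\epsilon^2|V\triangle V'|)\big).$$

Then for every $u\ge0$, with probability at least $1-2e^{-u^2}$,

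$$\max_V\Delta_V\le C\epsilon\Big(\mathbb E\max_V\gamma(V)+u\max_V\sqrt{|V|}\Big).$$

Set $\beta=24^{-3}$. The *filling* of a component of $A\subseteq\Lambda$ is that component together with the finite components of its complement. A filling $V$ is simple and lies in $\Lambda$. Each edge of $\partial V$ has its inner endpoint in $A$ and its outer endpoint outside $A$. Hence

$$|\partial(A\triangle V)|=|\partial A|-|\partial V| .$$

Let $\mathcal A_v$ be the family of sets $A\subseteq\Lambda$ whose fillings all have at most $v$ sites. It is closed under $A\mapsto A\triangle V$, since any new component has its filling inside $V$.

**Step 1.** *If $\epsilon$ is small enough, then for each $v\le n$ the following holds with probability tending to 1. For all $t\le\tau:=v^{-1/3}$, every minimizer of $H_t$ over $\mathcal A_v$ has at most $\beta n/4$ sites.*

Let $\sigma_x=1$ on $A$ and $\sigma_x=-1$ elsewhere, and let

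$$M_t(h)=\min_{A\in\mathcal A_v}\Big(|\partial A|-t|A|-\frac12\sum_{x\in\Lambda}h_x\sigma_x\Big).$$

The minimized expression is $H_t(A)+h(\Lambda)/2$. Let $h^V$ be the field with its signs reversed on $V$, and let $\Delta_V=M_{2\tau}(h)-M_{2\tau}(h^V)$.

Suppose that $x$ belongs to a minimizer $A$ at $t=2\tau$, and let $V$ be the filling of its component. Using $A\triangle V$ as a candidate for the field $h^V$ gives

$$\Delta_V\ge|\partial V|-2\tau|V|\ge|\partial V|/2 ,$$

because $|\partial V|\ge6|V|^{2/3}\ge6\tau|V|$.

Given the field outside $V\triangle V'$, the difference $\Delta_V-\Delta_{V'}$ is an odd function of the field on $V\triangle V'$, hence centered. Each coordinate affects it by at most $2\epsilon$. McDiarmid's inequality therefore gives the hypothesis of (A2).

Apply (A2) to $\emptyset$ and the simple sets $V\subseteq\Lambda$ that contain $x$ and have $|\partial V|\le q$. They satisfy $\sqrt{|V|}\le q^{3/4}$. By (A1) and Gaussian concentration around the median, $\mathbb E\max_V\gamma(V)\le Cq$. For small $\epsilon$ it follows that

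$$\mathbb P\big(\max_V\Delta_V\ge q/4\big)\le2\exp(-c\sqrt q/\epsilon^2).$$

Sum over $q=2^i$, with $q/2<|\partial V|\le q$. For $\epsilon$ small enough, $x$ belongs to a minimizer at $t=2\tau$ with probability at most $\beta/8$.

Now let $Y=(M_\tau-M_{2\tau})/\tau$. By concavity in $t$, the variable $Y$ is at least the size of every minimizer at any $t\le\tau$, and at most the size of every minimizer at $2\tau$. Hence $\mathbb EY\le\beta n/8$. By the Efron–Stein inequality, $\operatorname{Var}Y\le Cn/\tau^2\le Cn^{5/3}$. Chebyshev's inequality completes Step 1.

**Step 2.** Apply Step 1 three times: to $h$ with $v=n$, to $h$ with $v=\beta n$, and to $-h$ with $v=n$. The last application shows that a minimizer $Z\subseteq\Lambda$ of

$$\Phi(B)=|\partial B|+h(B)$$

has $|Z|\le\beta n/4$. Let $A$ minimize $H_t$ over all subsets of $\Lambda$. Note that $(\beta n)^{-1/3}=24/L$.

*Case 1: $t\le0$, or $t\le24/L$ and $A\in\mathcal A_{\beta n}$.* Step 1 gives $|A|\le\beta n/4$.

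*Case 2: $t>0$ and $A$ has a filling $V$ with $|V|>\beta n$.* Let $B=V\setminus A$. All neighbors of $B$ lie in $B\cup A$. Comparing $A$ with $A\cup(B\setminus Z)$ thus gives

$$\Phi(B)+t|B|\le\Phi(B\cap Z)+t|B\cap Z| .$$

The function $\Phi$ is submodular and $\Phi(Z)\le\Phi(B\cup Z)$, so $\Phi(B\cap Z)\le\Phi(B)$. As $t>0$, this forces $B\subseteq Z$. Hence $|A|\ge|V|-|Z|\ge3\beta n/4$.

*Case 3: $t>24/L$.* Taking complements in $\Lambda$ changes the boundary of a set by at most $6L^2$. Hence

$$H_0(\Lambda\setminus Z)\le\Phi(Z)-h(\Lambda)+6L^2\le\Phi(\Lambda\setminus A)-h(\Lambda)+6L^2\le H_0(A)+12L^2 .$$

Since $H_t(A)\le H_t(\Lambda\setminus Z)$, it follows that

$$|A|\ge n-|Z|-12L^2/t\ge n/2-\beta n/4\ge3\beta n/4 .$$

These cases are exhaustive. $\square$

### B. PROOF OF THEOREM 3.1(ii) WHEN $K_N=o(N)$

Write $K=K_N$, $\ell=K^{-1/d}$ and $s=\sigma N\ell^2/K$. For a finite set $S\subset\mathbb R^d$, let $\phi_S=\operatorname{dist}(\cdot,S)^2/\ell^2$ and

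$$J_N(S)=\frac1N\sum_{x\in\mathcal E}\phi_S(x)+\frac{\sigma|S|}K,\qquad J(S)=\int\phi_Sf+\frac{\sigma|S|}K .$$

Then $F/(N\ell^2)$ is the minimum of $J_N$ over subsets of $\mathcal E$, and its slopes in $\sigma$ are $K^\pm/K$.

By Zador's theorem [10, Theorem 6.2], $\min_{|S|=k}\int\operatorname{dist}(\cdot,S)^2f\sim zk^{-2/d}$ for some $z>0$. Therefore

$$\inf J\longrightarrow\min_{u>0}\,(zu^{-2/d}+\sigma u).$$

This limit is differentiable in $\sigma$, with derivative 1 at $\sigma=2z/d$. It remains to show that $F/(N\ell^2)-\inf J\to0$ in probability.

Fix a large $R$ and a small $\delta$. Take a grid of spacing $R\ell$ covering a cube that contains the support. Adding this grid to $S$ raises $J$ and $J_N$ by at most $\mathcal O(R^{-d})$. For $S$ containing the grid, $\phi_S$ is at most $dR^2$ on the cube, and it oscillates there by $\mathcal O(R\delta)$ on each cell of a tiling of side $\delta\ell$.

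The cube meets $\mathcal O(K\delta^{-d})=o(N)$ cells. So the empirical and true cell masses are $o(1)$ apart in total variation, in probability. Consequently $|J_N(S)-J(S)|\le\mathcal O(R\delta)+o(1)$, uniformly over all $S$ containing the grid.

Finally, replace each point of such an $S$ by its nearest item. This at most doubles the distance from any item $x$ to $S$. It raises that distance by at most $\delta\ell\sqrt d$ if all cells within $R\ell\sqrt d$ of $x$ are occupied. By Lebesgue's differentiation theorem, for almost every $x$ with $f(x)>0$, each of these boundedly many cells has mass $(1+o(1))f(x)\delta^d/K$. This is much larger than $1/N$, so the condition holds for all but $o(N)$ items, in probability. The replacement thus raises $J_N$ by at most $\mathcal O(R\delta)+o(1)$.

Altogether, $|F/(N\ell^2)-\inf J|\le\mathcal O(R^{-d})+\mathcal O(R\delta)+o(1)$. Letting $N\to\infty$, then $\delta\to0$, then $R\to\infty$ completes the proof. $\square$
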